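\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\title{Ex-Post Budget Constraints and the Price of No Positive Transfers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller offers $m$ items to $n$ independent additive bidders who have budgets and finitely many types. Daskalakis, Devanur and Weinberg gave a $3$-approximation to the optimal revenue among auctions that are Bayesian incentive compatible, ex-post individually rational and ex-post budget respecting. Both their auction and their formal benchmark obey a fourth condition: the seller never pays a bidder. Without budgets this condition is free. We show that with ex-post budgets no auction that obeys it can guarantee a constant fraction of the net revenue of auctions that do not.

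We determine the worst-case ratio in three models of how budgets can be misreported. If every misreport is possible, the ratio is exactly $n$, already for one item and i.i.d.\ bidders whose values and budgets are independent. If budgets can only be understated, it is $(1+o(1))\ln\min\{n,m\}$, already when all bidders have the same public budget. If a bidder can make any report that never costs more than her budget, it is $\Theta(\log T)$, where $T$ is the total number of types, already for one bidder and $O(\log T)$ items. The last two lower bounds use values that are correlated across items.
\end{abstract}

\section{Introduction}

It is customary in auction design to assume \emph{no positive transfers}: money flows from the bidders to the seller and never back. For independent bidders without budgets the assumption costs no revenue. If some type of a bidder is paid $s$ in expectation, then every type of that bidder can secure utility $s$, and the seller can raise all of her expected payments by $s$. Budgets obstruct this argument, so it is natural to ask whether a seller should subsidize budget constrained bidders. Pai and Vohra~\cite{PV} found that in their single-item model, with interim individual rationality, subsidizing low-budget bidders does not raise revenue.

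Daskalakis, Devanur and Weinberg~\cite{DDW} study auctions that are Bayesian incentive compatible (BIC), \emph{ex-post} individually rational (IR) and ex-post budget respecting. They compute an optimal auction for one item. For many items and additive bidders they compute a $3$-approximation, up to an arbitrarily small additive error in revenue and incentives. They describe their benchmark by these three properties, but their formal problem also forbids positive transfers. We ask whether a guarantee of this kind can hold against all auctions with the three properties.

It cannot, whatever the running time. \emph{Our main result is that the worst-case ratio between the optimal net revenue with subsidies and the optimal revenue without them is}
\begin{itemize}
\item \emph{exactly $n$ for soft budgets, where every misreport is possible (Theorem~\ref{thm:soft});}
\item \emph{$(1+o(1))\ln\min\{n,m\}$ for verified budgets, which cannot be overstated, and also for public budgets (Theorems~\ref{thm:public} and~\ref{thm:upper});}
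\item \emph{$\Theta(\log T)$ for hard budgets, where a bidder can make any report that she can surely pay for (Theorems~\ref{thm:hard} and~\ref{thm:upper}).}
\end{itemize}
Here $n$ is the number of bidders, $m$ is the number of items, and $T$ is the total number of types. The worst case is a supremum over instances with independent additive bidders.

Soft budgets are the model in which~\cite{DDW} state their definitions. Our example for this model has a single item, so even their exactly optimal single-item auction can be outperformed by a factor approaching $n$. The other two models correspond to their alternative setting, in which bidders are unable to exceed their budgets. For public budgets the three models coincide. There, our example multiplies the revenue by nearly $\ln n$ using subsidies that total a vanishing fraction of the original revenue.

\subsection{Overview of Techniques}

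The ex-post constraints allow a bidder to be charged only when she wins something, and then only up to her budget. A type that values a lottery highly may therefore be unable to pay for it, and must be given goods cheaply to keep her truthful. If she is rare, this costs little in itself. But a common type may want her cheap goods, and without subsidies he too must be compensated in goods. Goods are scarce: a common type cannot receive a shared item with probability much above $1/n$. This limit then propagates along the incentive constraints to the types that generate revenue. Cash is not subject to it. Our first two examples are built on this effect.

The third example has one bidder, so scarcity plays no role. With hard budgets the seller can test a budget by occasionally charging all of it. Ex-post IR forbids this test for a type whose budget exceeds her value for all the items. Such a type serves as a bridge: she can imitate rich types, and poor types can imitate her. If she is compensated in goods, then poor types with higher values gain even more from imitating her than she gains herself. Cash is worth the same to everyone, and compensating her in cash removes the bridge.

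The upper bound of $n$ comes from a convexity argument for one bidder. The logarithmic upper bounds split the types by how much they could ever pay. For types that can pay little, item prices with a random entry fee recover a logarithmic fraction of all they could be charged. Types that can pay a lot are rare, so we can afford to give them all the items with constant probability and to collect their payments in that event.

\subsection{Related Work}

The closest works are~\cite{DDW} and~\cite{PV}. The result of Pai and Vohra concerns symmetric bidders and one item under distributional assumptions, and their auction is all-pay. Cash subsidies are known to improve \emph{welfare} under budget constraints. In particular, the idea of paying low-value agents to stay out of a lottery appears in Che, Gale and Kim~\cite{CGK}. We are not aware of earlier bounds on the revenue gained from subsidies under ex-post constraints.

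Chawla, Malec and Malekian~\cite{CMM} design approximately optimal ex-post IR auctions with budgets, and Daskalakis and Weinberg~\cite{DW} observe that budgets separate interim from ex-post IR. Ruling out overstated budgets by a bond goes back to Che and Gale~\cite{CG}. Carbajal and Mu'alem~\cite{CM} show, for one buyer, one item and nonnegative prices, that different treatments of budget misreports can lead to unboundedly different revenues. We instead fix the treatment of misreports and vary only the sign constraint on payments.

Other known limits on the results of~\cite{DDW} are computational. Even the full-information problem is NP-hard to approximate better than $16/15$~\cite{ChG}, and Viswanathan~\cite{Vis} improves this under the Unique Games Conjecture. Collina and Weinberg~\cite{CW} prove strong hardness for gross substitutes, even without budgets. Our lower bounds are unconditional.

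We borrow several tools. The use of nearly disjoint sets at rapidly growing scales in Theorem~\ref{thm:hard} follows Briest et al.~\cite{BCKW} and Hart and Nisan~\cite{HN}. Lemma~\ref{lem:core} bounds the liquid welfare of Dobzinski and Paes Leme~\cite{DPL}. It combines the item prices of Feldman, Gravin and Lucier~\cite{FGL}, entry fees as in Chawla and Miller~\cite{ChM}, and the standard device of drawing a price on a logarithmic scale.

\subsection{Conclusions and Future Work}

Under ex-post constraints, whether the seller may pay bidders can matter far more than the constant in the approximation ratio. At least for soft and public budgets, the algorithm of~\cite{DDW} can be adapted to use subsidies (Remark~\ref{rem:alg}).

We leave two questions open. For hard budgets our example gives a ratio of $\Omega(m)$, but we do not know whether the ratio is bounded for fixed $m$. We also do not know whether it is bounded for public budgets when values are independent across items.

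\section{Preliminaries}

We first define the setting and the three incentive models. We then record a way of building truthful mechanisms (Section~\ref{sec:seq}) that is used in the upper bounds.

\paragraph{Bidders.} A type $t=(v,b)$ consists of item values $v\in\mathbb{R}^m_+$ and a budget $b\ge0$. We write $v(S)=\sum_{j\in S}v_j$. Bidder $i$ draws her type independently from a finite set $\mathcal{T}_i$, in which type $t$ has probability $f_i(t)>0$. Let $T=\sum_i|\mathcal{T}_i|$. Budgets are \emph{public} if all types of each bidder have the same budget. The \emph{effective budget} of $t$ is $\bar b(t)=\min\{b,v([m])\}$.

\paragraph{Mechanisms.} A mechanism maps a profile of reported types to random disjoint sets $S_1,\dots,S_n$ and random payments $q_1,\dots,q_n\in\mathbb{R}$ with finite expectations. Every mechanism is required to be ex-post IR and ex-post budget respecting. That is, on every profile and for every outcome of its coins,
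\begin{equation}\label{eq:expost}
q_i\le\min\{b_i,v_i(S_i)\},
\end{equation}
where $(v_i,b_i)$ is the report of bidder $i$. In particular, a report $t$ is never charged more than $\bar b(t)$.

When bidder $i$ reports $t$ and the others are truthful, $\pi_i(t)\in[0,1]^m$ denotes her probabilities of receiving the items and $p_i(t)$ denotes her expected payment. The revenue is $\sum_i\sum_t f_i(t)p_i(t)$, which is net of any subsidies.

\begin{definition}[Three incentive models]
A mechanism is BIC if
\[
v\cdot\pi_i(t)-p_i(t)\ \ge\ v\cdot\pi_i(t')-p_i(t')
\]
for every bidder $i$, every $t=(v,b)\in\mathcal{T}_i$, and every report $t'=(v',b')\in\mathcal{T}_i$ that is available to $t$. With \emph{soft} budgets every report is available. With \emph{verified} budgets $t'$ is available if $b'\le b$. With \emph{hard} budgets $t'$ is available if reporting it leads to $q_i\le b$ with probability $1$.
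\end{definition}

Hard budgets describe a bidder who has utility $-\infty$ when she is charged more than $b$. With public budgets every report is available in all three models. In~\cite{DDW}, hard budgets are reduced to verified budgets by awarding all the items and charging the full budget with a tiny probability. This is consistent with~\eqref{eq:expost} only for types with $b\le v([m])$, so we keep the two models apart.

\begin{definition}[The two benchmarks]
A mechanism has no positive transfers (NPT) if $q_i\ge0$ always holds. Given an instance and an incentive model, $\Rev$ is the supremum of the revenue over BIC mechanisms with NPT, and $\Sub$ is the supremum over all BIC mechanisms.
\end{definition}

\subsection{Sequential Menus}\label{sec:seq}

An \emph{option} is a lottery over finitely many pairs of a set and a nonnegative charge. It is \emph{affordable} for a type if its largest charge is at most her budget. A \emph{sequential menu mechanism} visits the bidders in order and offers each a finite menu of options over the remaining items. The menu contains the null option, and it may depend on coins and on earlier bidders. The mechanism selects for the bidder an affordable option of highest expected utility according to her report. Ties are broken against the null option.

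Such a mechanism has NPT and respects budgets. It is BIC for hard and for verified budgets, because an available misreport almost surely selects an option that the true type could have afforded. For verified budgets it remains BIC if some options are withheld from reports whose budget is below a threshold. Ex-post IR is automatic for deterministic options, and must be checked for the others.

\begin{observation}\label{obs:rare}
For hard or verified budgets, $f_i(t)\bar b(t)\le\Rev$ for all $i$ and $t\in\mathcal{T}_i$. If $\Rev>0$, then
\[
\Pr[\bar b(t_i)<2\Rev\text{ for all }i]\ge\tfrac12
\qquad\text{and}\qquad
\sum_i\Pr[\bar b(t_i)\ge2\Rev]\le\ln2 .
\]
\end{observation}

\begin{proof}
For the first claim, offer bidder $i$ the bundle of all items at price $\bar b(t)$. For the second, offer that bundle to the bidders in turn at price $2\Rev$. It can sell with probability at most $1/2$. The last claim then follows from independence and $1-x\le e^{-x}$.
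\end{proof}

\section{Main Results}

Section~\ref{sec:soft} settles the case of soft budgets. Sections~\ref{sec:public} and~\ref{sec:hard} give the lower bounds for public and hard budgets, and Section~\ref{sec:upper} gives the matching upper bounds.

\subsection{Soft Budgets}\label{sec:soft}

We begin with the upper bound, which also covers verified budgets.

\begin{lemma}\label{lem:n}
For soft or verified budgets, $\Sub\le n\cdot\Rev$.
\end{lemma}

\begin{proof}
Given a BIC mechanism, keep the bidder with the largest expected payment. Simulate the other bidders by sampling their types, and give them no items and no payments. It remains to show that NPT costs nothing for one bidder.

For a type $t=(v,b)$, let $C(t)$ be the convex hull of $(0,0)$ and of the pairs $(\pi(t'),p(t'))$ with $t'$ available to $t$. By BIC and IR, her own pair maximizes $v\cdot\pi-p$ over $C(t)$. We assign to $t$ a pair in $C(t)$ that maximizes
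\[
g_t(\pi,p)=v\cdot\pi-\max\{p,0\}.
\]

If $p(t)\ge0$, her own pair is such a maximizer. Give her the same random set $S$ as before and charge $\theta\min\{b,v(S)\}$, where $\theta\in[0,1]$ makes the expected charge $p(t)$. Such a $\theta$ exists by~\eqref{eq:expost}.

If $p(t)<0$, some maximizer $(\pi,p)$ has $p\le0$. Indeed, from a maximizer with $p>0$ we can move toward her own pair until $p=0$. Along the way $g_t$ equals $v\cdot\pi-p$, which does not decrease. Give her a random set with marginals $\pi$ for free.

The new mechanism satisfies~\eqref{eq:expost} and NPT, and no expected payment has decreased. If $t$ reports an available $t'$, her utility is the value of $g_t$ at a point of $C(t')$. Availability is transitive in both models, so $C(t')\subseteq C(t)$. Hence the mechanism is BIC.
\end{proof}

\begin{theorem}\label{thm:soft}
For soft budgets and every $n$, the supremum of $\Sub/\Rev$ over instances with $n$ bidders is $n$. It is approached with one item and i.i.d.\ bidders whose value and budget are independent and take two positive values each.
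\end{theorem}

\begin{proof}
By Lemma~\ref{lem:n} we only need the example. Let $0<\eps<1/2$. The value is $1/\eps$ with probability $\eps$, and $\eps^2$ otherwise. Independently, the budget is $1$ or $\eps^3$, each with probability $1/2$. Call the type $(1/\eps,1)$ \emph{rich}, the type $(1/\eps,\eps^3)$ \emph{poor}, and the other two types \emph{low}.

\emph{With subsidies.} Call a bidder active if all the other bidders report low types. Inactive bidders get nothing and pay nothing. An active rich bidder gets the item and pays $1$. An active poor bidder gets the item with probability $1-\eps$ and pays nothing. An active low bidder gets no item and is paid $\eps^2$.

At most one active bidder is not low, so this is feasible, and~\eqref{eq:expost} holds. An active bidder with value $1/\eps$ has utility $1/\eps-1>\eps^2$ from both the rich and the poor report. An active bidder with value $\eps^2$ has utility at most $\eps^2$ from every report. So the mechanism is BIC, and
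\[
\Sub\ge n(1-\eps)^{n-1}\left(\eps/2-\eps^2\right).
\]

\emph{Without subsidies.} Fix a BIC mechanism with NPT and a bidder $i$. Let $x_i$ and $y_i$ be her winning probabilities when rich and when poor. By~\eqref{eq:expost}, her expected payments in these cases are at most $x_i$ and $\eps^3y_i$.

By NPT the poor type has utility at most $y_i/\eps$. She could report rich, so $y_i/\eps\ge x_i/\eps-x_i$, that is, $y_i\ge(1-\eps)x_i$. Likewise, a low type that wins with probability $z$ has utility at most $\eps^2z$ and could report poor. So $\eps^2z\ge(\eps^2-\eps^3)y_i$, which gives $z\ge(1-\eps)^2x_i$.

The bidder is low with probability $1-\eps$, so she wins with probability at least $(1-\eps)^3x_i$. There is only one item, hence $\sum_ix_i\le(1-\eps)^{-3}$. Every type other than the rich one pays at most $\eps^2$. Therefore
\[
\Rev\le\frac{\eps}{2(1-\eps)^3}+n\eps^2 .
\]
The ratio of the two bounds tends to $n$ as $\eps\to0$.
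\end{proof}

\subsection{Public Budgets}\label{sec:public}

The previous example relies on a poor type that can claim to be rich. We now show that the gap remains unbounded when there is nothing to misreport about budgets.

\begin{theorem}\label{thm:public}
For every large $n$ there is an instance with $n$ bidders, $n+2$ items and all budgets equal to $1$ in which
\[
\Sub\ge(\ln n-3\ln\ln n-O(1))\cdot\Rev .
\]
This revenue is earned by a mechanism whose subsidies total $O(\Rev/\ln n)$.
\end{theorem}

\begin{proof}
Let $H_k$ be the $k$-th harmonic number, and set
\[
K=\lfloor n/\ln^3n\rfloor,\qquad D=n/\ln n,\qquad G=n^2,\qquad h=H_K,\qquad \sigma=2h/D .
\]
For large $n$ we have $\sigma\le1/K$ and $2h/G\le1/n\le1/K$. Each bidder has a private item that nobody else values, and there are two shared items $A$ and $B$. The types of each bidder are as follows.
\begin{center}
\begin{tabular}{lcccc}
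\toprule
Type & Private item & $A$ & $B$ & Probability\\
\midrule
buyer $k$, for $k=1,\dots,K$ & $1/k$ & $G/k$ & $0$ & $1/(2K)$\\
speculator & $0$ & $nG$ & $nD$ & $1/(2n)$\\
bystander & $0$ & $2$ & $2$ & $1/2-1/(2n)$\\
\bottomrule
\end{tabular}
\end{center}
Small chances at $A$ induce a buyer to reveal her value for the private item. Item $B$ diverts the speculator from these chances, and cash diverts the bystander from $B$.

\emph{With subsidies.} Buyer $k$ gets her private item, gets $A$ with probability $(h-H_k)/G$, and pays $1/k-\sigma\in[0,1/k]$. The speculator gets $B$ with interim probability $\sigma/2$ and pays nothing. The bystander gets nothing and is paid $\sigma$. These payments satisfy~\eqref{eq:expost}.

The allocation of $A$ is feasible because no report needs it with probability more than $1/n$. We award $B$ only if exactly one bidder reports speculator. Given that a bidder does so, she is the only one with probability at least $1/2\ge\sigma/2$. So a suitable coin gives her interim probability exactly $\sigma/2$.

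We check BIC. Buyer $k$ has utility $(1+h-H_l)/k-1/l+\sigma$ from reporting buyer $l$. Passing from $l$ to $l+1$ changes this by $(1/l-1/k)/(l+1)$, so it is maximized at $l=k$, where it is at least $\sigma$. The other two reports give her $0$ and $\sigma$. The speculator has utility $nh$ from the truth, at most $n(h-H_l)$ from reporting buyer $l$, and $\sigma$ from reporting bystander. The bystander has utility $\sigma$ from the truth and from reporting speculator. Reporting buyer $l$ gives her at most $2h/G-1/l+\sigma\le\sigma$. Hence
\begin{equation}\label{eq:pubsub}
\Sub\ge n\left(\frac{h}{2K}-\sigma\right)=\frac{nh}{2K}\left(1-\frac{4K}{D}\right).
\end{equation}

\emph{Without subsidies.} Fix a BIC mechanism with NPT and a bidder $i$. As a speculator, let her receive $A$ and $B$ with probabilities $y$ and $z$, and pay $p$ in expectation. Put $w_i=y+z$. By~\eqref{eq:expost}, $p\le w_i$.

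The bystander can thus secure utility $2w_i-p\ge w_i$ by reporting speculator. By NPT, her expected number of shared items must be at least $w_i/2$. The bystander has probability at least $1/4$, and there are two shared items. Therefore
\begin{equation}\label{eq:supply}
\sum_iw_i\le16 .
\end{equation}

As buyer $k$, let the bidder receive her private item and $A$ with probabilities $x_k$ and $y_k$, and pay $p_k$. Put $a_k=x_k+Gy_k$ for $k\le K$, and put $a_{K+1}=Gy$ and $p_{K+1}=p$. Buyer $k<K$ could report buyer $k+1$, and buyer $K$ could report speculator. Hence $k(p_k-p_{k+1})\le a_k-a_{k+1}$ for all $k\le K$. Summing over $k$,
\[
\sum_{k=1}^Kp_k\ \le\ Kp+a_1-a_{K+1}\ \le\ Kw_i+1+G(y_1-y).
\]
The speculator could report buyer $1$ and pay at most $1$. Since $p\ge0$, this gives $nGy+nDz\ge nGy_1-1$, and so $G(y_1-y)\le Dw_i+1/n$. Therefore
\[
\sum_{k=1}^Kp_k\le1+\frac1n+(D+K)w_i .
\]

Speculators and bystanders pay only when they receive a shared item, so together they contribute at most $2$. Using~\eqref{eq:supply},
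\[
\Rev\le\frac{n+1+16(D+K)}{2K}+2=\frac{n}{2K}\left(1+O\!\left(\frac1{\ln n}\right)\right).
\]
Comparing with~\eqref{eq:pubsub} gives $\Sub/\Rev\ge h(1-O(1/\ln n))\ge\ln n-3\ln\ln n-O(1)$.

Finally, the subsidies total at most $n\sigma=O(\ln^2n)$. Pricing each private item at $1$ shows that $\Rev\ge n/(2K)\ge\frac12\ln^3n$.
\end{proof}

Given $n$ and $m$, we can apply the theorem with $\min\{n,m\}-2$ bidders and pad the instance with zero-value bidders and worthless items. This gives the lower bound $(1-o(1))\ln\min\{n,m\}$ in all three models.

\begin{remark}
Ex-post IR is essential here. If it is relaxed to interim IR, subsidies never help under public budgets. Suppose a bidder with budget $b$ has $s=-\min_tp(t)>0$, and let $\theta=b/(b+s)$. Let her keep her set with probability $\theta$, and charge her $\theta(p(t)+s)\in[0,b]$ regardless of the outcome. Each utility $u$ becomes $\theta(u-s)$. This preserves BIC, and it preserves interim IR because every truthful utility was at least $s$. Her expected payment increases by $s(b-p(t))/(b+s)\ge0$.
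\end{remark}

\subsection{Hard Budgets}\label{sec:hard}

By Lemma~\ref{lem:n}, subsidies are useless for one bidder with a soft or verified budget. The proof used that availability of reports is transitive. With hard budgets it is not, and the conclusion fails.

\begin{theorem}\label{thm:hard}
For hard budgets and every integer $d\ge2$, there is an instance with one bidder, $m=32d+1$ items and $T=2(d+1)4^d$ types in which $\Rev>0$ and
\[
\Sub\ge\frac{d-1}{24}\cdot\Rev .
\]
In particular, the ratio is $\Omega(m)$ and $\Omega(\log T)$.
\end{theorem}

\begin{proof}
Let $N=4^d$. Among the $8^{4d}$ words of length $4d$ over $8$ letters, at most $2^{4d}8^{2d}$ agree with a given word in $2d$ or more positions. So we can greedily choose $8^{2d}/2^{4d}=N$ words that pairwise agree in fewer than $2d$ positions. Take one item for each pair of a position and a letter. The words become sets $U_1,\dots,U_N$ of size $4d$ with $|U_k\cap U_{k'}|\le2d$ for $k\ne k'$. Add one more item, called $0$.

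For $k=1,\dots,N$ and $\ell=0,\dots,d$, put $s_k=N^k$ and $\delta_\ell=4^\ell/(2N)\le1/2$. We call $k$ the \emph{scale}. Let $v_{k\ell}$ value item $0$ at $s_k$, each item of $U_k$ at $s_k\delta_\ell/(4d)$, and the other items at zero. There are two types for each pair $(k,\ell)$.
\begin{center}
\begin{tabular}{lccc}
\toprule
Type & Values & Budget & Weight\\
\midrule
buyer $(k,\ell)$ & $v_{k\ell}$ & $b_{k\ell}=s_k\left(1-\frac{\ell}{4d}\right)$ & $4^{-\ell}/s_k$\\[2pt]
shadow $(k,\ell)$ & $v_{k\ell}/2$ & $s_k$ & $1/(N(d+1)s_k)$\\
\bottomrule
\end{tabular}
\end{center}
Probabilities are proportional to weights. We compute revenues with the weights, which does not affect the ratio. Note that $3s_k/4\le b_{k\ell}\le s_k$, and that a shadow of scale $k$ values all the items together at no more than $3s_k/4$. By Observation~\ref{obs:rare}, $\Rev>0$.

\emph{With subsidies.} Buyer $(k,\ell)$ gets $\{0\}\cup U_k$. She pays $b_{k\ell}$ with probability $s_k\delta_\ell/(2b_{k\ell})\in(0,1)$, and nothing otherwise. Her utility is $s_k(1+\delta_\ell/2)$.

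With probability $1/2$, a shadow of scale $k$ gets item $0$ and pays $s_k/2$. Otherwise she gets nothing and is paid $3s_k/2$. Her expected payment is $-s_k/2$ and her utility is $3s_k/4$. All these payments satisfy~\eqref{eq:expost}.

We check BIC for the types of scale $k$. A report of scale $k'>k$ risks a charge of at least $s_{k'}/2>s_k$, so it is unavailable. A shadow has utility at most $3s_k/4$ from any buyer report, and utility $s_k/4+s_{k'}/2\le3s_k/4$ from a shadow report of scale $k'\le k$. For buyer $(k,\ell)$ four cases remain.
\begin{itemize}
\item A shadow report of scale $k'\le k$ gives her $s_k/2+s_{k'}/2\le s_k$.
\item A buyer report of scale $k'<k$ gives her at most $s_k(1+\delta_\ell/2)$, since $|U_k\cap U_{k'}|\le2d$.
\item The buyer report $(k,\ell')$ with $\ell'>\ell$ gives her the same set at a higher expected price.
\item The buyer report $(k,\ell')$ with $\ell'<\ell$ is unavailable, since $b_{k\ell'}>b_{k\ell}$.
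\end{itemize}
So the mechanism is BIC. Its weighted revenue is $\sum_{k,\ell}4^{-\ell}\delta_\ell/2-1/2=(d-1)/4$.

\emph{Without subsidies.} Fix a BIC mechanism with NPT. Let $t$ be buyer $(k,\ell)$, let $v=v_{k\ell}$, let $\hat t$ be shadow $(k,\ell)$, and let $t'$ be any buyer of scale $k$. The report $\hat t$ is available to $t$, because it is never charged more than $3s_k/4$. The report $t'$ is available to $\hat t$, whose budget is $s_k$. Using $p(\hat t)\ge0$ in the middle step,
\begin{equation}\label{eq:bridge}
v\cdot\pi(t)-p(t)\ \ge\ v\cdot\pi(\hat t)-p(\hat t)\ \ge\ 2\left(\tfrac v2\cdot\pi(\hat t)-p(\hat t)\right)\ \ge\ v\cdot\pi(t')-2p(t').
\end{equation}

Let $Y_k$ be the largest probability with which a buyer of scale $k$ receives item $0$, and let $Y_0=0$. Now fix $k$. For buyer $(k,\ell)$, let $y_\ell$ be her probability of receiving item $0$, let $x_\ell$ be the expected fraction of $U_k$ that she receives, and let $s_kP_\ell$ be her expected payment. Taking $t'$ to be buyer $(k,\ell-1)$ in~\eqref{eq:bridge} gives
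\[
P_\ell-2P_{\ell-1}\le(y_\ell-y_{\ell-1})+\delta_\ell(x_\ell-x_{\ell-1})\qquad(1\le\ell\le d).
\]
Buyer $(k,0)$ can report any buyer of scale $k-1$ and pay at most $s_k/N$. This, or IR when $k=1$, gives
\[
P_0\le(y_0-Y_{k-1})+\delta_0x_0+1/N .
\]

Multiply the inequality with index $\ell$ by $4^{-\ell}$ and sum over $\ell=0,\dots,d$. Let $R_k=\sum_\ell4^{-\ell}P_\ell$ be the weighted revenue from the buyers of scale $k$. The left sides sum to at least $R_k/2$, because $P_d\ge0$. On the right, the $y_\ell$ have nonnegative coefficients that sum to $1$, so they contribute at most $Y_k$. The $x_\ell$ terms telescope to $x_d/(2N)$, because $4^{-\ell}\delta_\ell=1/(2N)$. Thus
\[
R_k\le2(Y_k-Y_{k-1})+3/N .
\]
Summing over the $N$ scales, the buyers contribute at most $5$. The shadows contribute at most $3/4$. So the weighted revenue is below $6$, and the theorem follows.
\end{proof}

\subsection{Matching Upper Bounds}\label{sec:upper}

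Throughout this section budgets are hard or verified. Write $R=\Rev$, $\tau=4R$ and $\kappa=\min\{n,m\}$. If $R=0$, then all effective budgets are zero by Observation~\ref{obs:rare}, and $\Sub=0$. So assume $R>0$.

Fix a BIC mechanism $M$, possibly with subsidies, with interim rules $\pi_i$ and $p_i$. The \emph{contribution} of a set of types is the sum of $f_i(t)p_i(t)$ over it. We split the types into three groups:
\begin{itemize}
\item \emph{core} types, with $\bar b(t)\le\tau$;
\item \emph{middle} types, with $\bar b(t)>\tau$ and $p_i(t)<\tau$;
\item \emph{tail} types, with $\bar b(t)>\tau$ and $p_i(t)\ge\tau$.
\end{itemize}
By Observation~\ref{obs:rare}, the middle types contribute at most $\tau\ln2<3R$. The next two lemmas handle the other groups.

\begin{lemma}\label{lem:core}
The core types contribute at most $(\ln\kappa+5)R$.
\end{lemma}

\begin{proof}
Consider a truthful run of $M$. If bidder $i$ has a core type, $j\in S_i$ and $v_i(S_i)>0$, set
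\[
a_{ij}=v_{ij}\cdot\frac{\min\{b_i,v_i(S_i)\}}{v_i(S_i)} .
\]
Otherwise set $a_{ij}=0$. For every set $S$ of items,
\begin{equation}\label{eq:shares}
\sum_{j\in S}a_{ij}\le\min\{b_i,\,v_i(S),\,\tau\}.
\end{equation}
Let $W_j=\E\sum_ia_{ij}$ and $W=\sum_jW_j$. By~\eqref{eq:expost}, the core contributes at most $W$.

Put $\phi=R/\kappa$, $\Lambda=\ln(\tau/\phi)=\ln(4\kappa)$ and $c_j=W_j/(\Lambda+1)$. Draw independent fees $F_i$ with density $1/(\Lambda x)$ on $[\phi,\tau]$. Consider the sequential menu mechanism that offers bidder $i$ each nonempty set $S$ of remaining items at price $F_i+\sum_{j\in S}c_j$. Let $J_i$ be the set of items that remain when she is visited, and let $\rho_j$ be the probability that item $j$ is never sold. The item prices collect $\sum_j(1-\rho_j)c_j$.

To bound the fees, generate $S_i$ and $(a_{ij})_j$ from a run of $M$ on the actual type of bidder $i$ and fresh samples of the other types. These variables are independent of $(J_i,F_i)$. Let
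\[
Z_i=\sum_{j\in J_i}(a_{ij}-c_j)^+\le\tau .
\]
If $F_i\le Z_i$, then the set $\{j\in J_i:a_{ij}>c_j\}$ is nonempty. By~\eqref{eq:shares} it is affordable and gives nonnegative utility, so the bidder buys something and pays $F_i$. As $F_i$ is independent of $Z_i$, her expected fee is at least
\[
\frac{\E(Z_i-\phi)^+}{\Lambda}\ \ge\ \frac{\E Z_i-\phi\Pr[S_i\ne\emptyset]}{\Lambda}.
\]

At most $\kappa$ bidders receive items in a run of $M$, so $\phi\sum_i\Pr[S_i\ne\emptyset]\le R$. Also $\Pr[j\in J_i]\ge\rho_j$, and in a run of $M$ at most one bidder has $a_{ij}>0$. Hence
\[
\sum_i\E Z_i\ \ge\ \sum_j\rho_j\sum_i\E(a_{ij}-c_j)^+\ \ge\ \sum_j\rho_j(W_j-c_j)\ =\ \Lambda\sum_j\rho_jc_j .
\]
Adding prices and fees gives $R\ge\sum_jc_j-R/\Lambda=W/(\Lambda+1)-R/\Lambda$. Thus
\[
W\le(\Lambda+2+1/\Lambda)R\le(\ln\kappa+5)R. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tail}
The tail types contribute at most $8R$ for verified budgets, and at most $(16\lceil\log_2T\rceil+1)R$ for hard budgets.
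\end{lemma}

\begin{proof}
For each $i$, let $Q_i$ be a set of tail types of bidder $i$, to be chosen later. Visit the bidders until one of them selects a non-null option. Besides the null option, bidder $i$ is offered the following.
\begin{itemize}
\item The \emph{base option}. With probability $1/2$ she gets all the items and pays $\tau/2$.
\item \emph{Option $t$}, for each $t\in Q_i$. With probability $1/2$ she gets all the items and pays $(\tau+p_i(t))/2$. With probability $1/4$ she gets a random set with marginals $\pi_i(t)$ for free.
\end{itemize}
With the remaining probability she gets nothing and pays nothing. A type in $Q_i$ breaks ties in favor of her own option. For a bidder with values $v$, the utility of option $t$ minus that of the base option is
\begin{equation}\label{eq:diff}
\tfrac14\left(v\cdot\pi_i(t)-p_i(t)\right).
\end{equation}

A bidder who selects the base option has $v([m])\ge\tau/2$. A bidder who selects option $t$ could also afford the base option, so~\eqref{eq:diff} is nonnegative. Then $v([m])\ge p_i(t)\ge(\tau+p_i(t))/2$. The mechanism is therefore ex-post IR, and only bidders with effective budget at least $\tau/2=2R$ select a non-null option. By Observation~\ref{obs:rare}, each bidder is visited with probability at least $1/2$, independently of her type.

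A type $t\in Q_i$ can afford her own option, because $(\tau+p_i(t))/2\le p_i(t)\le\bar b(t)$. She weakly prefers it to the base option by the IR of $M$, and she prefers the base option to the null option. So she selects an option $t'\in Q_i$ that is either her own or strictly better for her. She then pays at least $p_i(t')/4$ in expectation.

\emph{Verified budgets.} Let $Q_i$ consist of all tail types of bidder $i$. Withhold each option $t'$ from reports whose budget is below that of $t'$. By~\eqref{eq:diff} and the BIC of $M$, every tail type selects her own option. So we earn at least $1/8$ of the tail contribution, which is therefore at most $8R$.

\emph{Hard budgets.} Let $L=\lceil\log_2T\rceil$. By Observation~\ref{obs:rare}, a type with $p_i(t)\le2^{-L}\bar b(t)$ contributes at most $R/T$. All such types together contribute at most $R$. Every other tail type satisfies
\[
2^{-r-1}<p_i(t)/\bar b(t)\le2^{-r}
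\]
for some $r\in\{0,\dots,L-1\}$. Fix $r$, and let $Q_i$ consist of the tail types of bidder $i$ in this class. If $t,t'\in Q_i$ and $p_i(t')\le p_i(t)/2$, then
\[
\bar b(t')<2^{r+1}p_i(t')\le2^rp_i(t)\le\bar b(t).
\]
So the report $t'$ is available to $t$ in $M$, and by~\eqref{eq:diff} option $t'$ is not strictly better for $t$ than her own. Hence $t$ selects an option $t'$ with $p_i(t')>p_i(t)/2$. We earn at least $1/16$ of the contribution of the class, which is therefore at most $16R$. Summing over the $L$ classes completes the proof.
\end{proof}

Adding the three groups and taking the supremum over $M$ gives the bounds that match Theorems~\ref{thm:public} and~\ref{thm:hard}. For the last equality below, note that $\kappa\le n\le T$.

\begin{theorem}\label{thm:upper}
For verified budgets, and in particular for public budgets,
\[
\Sub\le(\ln\min\{n,m\}+16)\cdot\Rev .
\]
For hard budgets,
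\[
\Sub\le(\ln\min\{n,m\}+16\lceil\log_2T\rceil+9)\cdot\Rev=O(\log T)\cdot\Rev .
\]
\end{theorem}

We end with two remarks on the algorithm of~\cite{DDW}.

\begin{remark}
For several items that algorithm outputs an $\eps$-BIC mechanism, in which each incentive constraint may fail by $\eps$. In each of our examples, the upper bound on $\Rev$ combines finitely many incentive constraints with fixed coefficients. So on each fixed instance it also holds for $\eps$-BIC mechanisms with NPT, up to a term that vanishes with $\eps$.
\end{remark}

\begin{remark}\label{rem:alg}
For soft budgets, and hence for public ones, subsidies can be encoded as items. Let $V$ be the largest value of any type for the set of all items. A bidder whose overall expected payment is negative can be replaced by a simulation, which only raises revenue. Every other bidder has a type with nonnegative expected payment, and the incentive constraints of that type give $p_i(t)\ge-V$ for all $t$.

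Now add for each bidder a coupon that only she values, at $V$, and deduct $V$ from the objective for each coupon awarded. An expected subsidy $s\le V$ becomes a free coupon with probability $s/V$. A nonnegative expected payment is collected as in the proof of Lemma~\ref{lem:n}. Conversely, replacing coupons by cash preserves utilities and~\eqref{eq:expost}. So $\Sub$ is the optimum of the new objective over BIC mechanisms with NPT.

The reduction of Cai, Daskalakis and Weinberg~\cite{CDW}, as stated in~\cite{DDW}, allows arbitrary objectives. In the resulting algorithmic problem, coupon costs only shift the virtual values, and the $3$-approximation of~\cite{DDW} accepts virtual values of either sign. Their guarantee therefore extends to the benchmark $\Sub$ once the auction itself is allowed to pay bidders.
\end{remark}

\end{document}
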